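\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Isotropic Total-Variation Reconstructions from Band-Limited Measurements Are Not Gradient Sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask whether isotropic Total-Variation (iTV) reconstructions on a pixel grid really have sparse gradients. We consider measurements of fixed bandwidth, and denoising with the scaling of the continuum model. We prove that a reconstruction with $n$ pixels has order $n$ non-zero gradient components, unless it is close to an image which depends on one coordinate only. This happens already for two DCT measurements. The cause is local: around every edge which is not parallel to one of three lattice directions there is a disc, of size independent of the resolution, in which no pixel is flat. We also bound from below the number of components above a threshold, and show that this local bound has the best possible order.
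\end{abstract}

\section{Introduction}

In Compressed Sensing (CS) with iTV, an image $x\in\mathbb{R}^n$ of $n=p^2$ pixels is reconstructed from measurements $b\in\mathbb{R}^m$ by solving
\begin{equation}\label{prob}
\mbox{minimize}\ \ c\|W^*x\|_1+\frac12\|Ax-b\|_2^2 .
\end{equation}
Here $A\in\mathbb{R}^{m\times n}$, $c>0$, and the complex vector $W^*x$ holds the forward differences of $x$. We identify its component at pixel $P$ with
$$
\nabla x(P)=\big(x(P+e_1)-x(P),\ x(P+e_2)-x(P)\big)\in\mathbb{R}^2,
$$
where differences which leave the grid are zero. Thus $\|W^*x\|_1=\TV(x):=\sum_P|\nabla x(P)|$. For $\theta\ge0$ let
$$
q_\theta(x):=\#\{P:\ |\nabla x(P)|>\theta\}.
$$

Dassios, Fountoulakis and Gondzio \cite{dfg} analyze a preconditioner for \eqref{prob} on the premise that $q_0(x_c)$ is small at the solution $x_c$. The components of $W^*x_c$ then split into a few large ones and many zeros. If the reconstruction shows a few flat regions, one expects $q_0(x_c)$ to be of the order of their perimeter, which is $p$. We ask how large $q_0(x_c)$ actually is.

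\subsection{Brief description of known results}

In the continuum the expectation is justified. With finitely many measurements there are solutions which combine a few indicator functions \cite{boyer,bredies}, and under a non-degeneracy condition this structure is stable to noise \cite{decastro}. For anisotropic TV, Holler and Wirth \cite{holler} prove exact recovery of piecewise constant images from low frequencies. On a grid, Nikolova \cite{nikolova} showed that non-smooth penalties produce flat zones which persist under perturbations of the data.

Discrete iTV has no coarea formula, and it is well known from experiments that it blurs some edges \cite{cll,condat}. The closest result to ours is due to Caillaud and Chambolle \cite{caillaud}. They reduce the denoising of a straight diagonal edge to a one-dimensional problem and prove an energy error of order $p^{-2/3}$. For piecewise linear finite elements, the TV ball is shown in \cite{ciw} to have infinitely many extreme points. We are not aware of earlier lower bounds on the gradient support for general two-dimensional solutions. Energy estimates do not reach this question, because most of the support can carry exponentially small components.

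\subsection{Conditions on the measurements}

A \textit{dual field} for $x$ is a field $g$ with $|g(P)|\le1$ and $\nabla x(P)=|\nabla x(P)|\,g(P)$ for all $P$. We put $r:=\nabla^\intercal g$, so that at interior pixels
$$
r(P)=g_1(P-e_1)-g_1(P)+g_2(P-e_2)-g_2(P).
$$
An image solves \eqref{prob} if and only if it has a dual field with $cr=A^\intercal(b-Ax)$. The only property of the problem that we use is
\begin{equation}\label{cond}
|r(P)|\le\Lambda/p ,
\end{equation}
with $\Lambda$ independent of $p$. We say that $A$ has \textit{bandwidth} $K\ge1$ if its rows are combinations of the DCT modes
$$
\cos\big(\pi k_1(i-\tfrac12)/p\big)\cos\big(\pi k_2(j-\tfrac12)/p\big),\qquad 0\le k_1,k_2\le K .
$$

\begin{lemma}\label{lem:cond}
Every solution of \eqref{prob} has a dual field which satisfies \eqref{cond} at all pixels in each of the following cases.
\begin{itemize}
\item[(i)] $A$ has bandwidth $K$, and $b$ and $c$ are arbitrary. Then $\Lambda=64\pi K$. The same holds for minimizers of $\TV(x)$ subject to $Ax=b$.
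\item[(ii)] $A=I_n$, $0\le b\le1$ and $c\ge p/\Lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The optimality conditions put $r$ in the row space of $A$. Hence $r$ extends to a trigonometric polynomial on $\mathbb{R}^2$, whose maximum modulus $\bar r$ is attained in $[\frac12,p+\frac12]^2$. By Bernstein's inequality its partial derivatives are bounded by $\pi K\bar r/p$. Let $s=\lfloor p/(4\pi K)\rfloor$. If $s=0$, then $|r(P)|\le4\le16\pi K/p$. Otherwise there is an $s\times s$ block of pixels on which $r$ has constant sign and modulus at least $\bar r/2$. The sum of $\nabla^\intercal g$ over such a block has modulus at most $4s$. Therefore $\bar r\le8/s\le64\pi K/p$.

(ii) Truncation to $[0,1]$ does not increase $\TV$. Hence $0\le x_c\le1$ and $|r|\le1/c$.
\end{proof}

We regard a $p\times p$ array as a step function on $\Omega=(0,1)^2$, and describe edges through the limit as $p\to\infty$.

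\begin{definition}
A point $\zeta\in\Omega$ is an edge point of $u\in L^1(\Omega)$ with unit normal $\nu$ if, for some level set $E=\{u>s\}$, the sets $(E-\zeta)/\varrho$ converge in $L^1_{loc}$ to $\{y:\ip{y}{\nu}>0\}$ as $\varrho\to0$. The point and its normal are called oblique if $\nu_1\nu_2(\nu_1-\nu_2)\neq0$.
\end{definition}

This covers jumps as well as smooth ramps.

\subsection{Contribution}

There are three contributions, all under condition \eqref{cond}.

First, we prove that every oblique edge point is the centre of a fixed disc in which, for large $p$, the gradient vanishes at no pixel. Hence $q_0$ has order $n$ rather than $\sqrt n$. The edge may be curved, and no symmetry or monotonicity of the image is assumed. The three excluded directions are true exceptions.

Second, we prove that $q_\theta$ has order at least
$$
\min\big\{p^2,\ p^{4/3}\log^{2/3}(1/(p\theta))\big\}
$$
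once $\theta$ is a small multiple of $1/p$. An example attains this order for all $\theta\le p^{-2}$.

Third, we identify the only way to escape. A solution with $q_0=o(n)$ must be close to a \textit{bar code}, i.e.\ an image which depends on one coordinate only.

The proofs read the rotated gradient as a flow which splits and merges on a triangular lattice. Where it only splits, it is a controlled random walk of the kind used for the eikonal equation by Tsitsiklis \cite{tsitsiklis}. The main new step is an inequality which survives merging (Lemma \ref{lem:mono}). We combine it with an exponential weight in the manner of Agmon \cite{agmon}, and with the change of measure that is standard for large deviation lower bounds.

\subsection{Format of the paper and notation}

Section \ref{sec:flow} rewrites the optimality conditions as a flow. Section \ref{sec:mono} proves the inequality just mentioned. Section \ref{sec:prop} shows that non-zero components spread, and counts them. Section \ref{sec:main} contains the main theorem and its consequences, and Section \ref{sec:concl} concludes. Two facts about the continuum limit are proved in the appendix.

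For vectors in $\mathbb{R}^2$, $|\cdot|$ is the Euclidean norm and $\hat s=s/|s|$. We write $a^+=\max\{a,0\}$. The letter $C$ denotes constants which may change from line to line.

\section{Optimality conditions in flow form}\label{sec:flow}

Fix an image $x$, a dual field $g$, a pixel $P_0$ and an oblique unit vector $\nu$. In Sections \ref{sec:flow}--\ref{sec:prop} all pixels which occur are interior pixels at which $|r|\le\epsilon$.

\subsection{Junctions}

For $z\in\mathbb{Z}^2$ and $P=P_0-z$ put
$$
J(z)=\big(-(\nabla x)_2,(\nabla x)_1\big)(P),\qquad d(z)=(-g_2,g_1)(P),\qquad \tau=(-\nu_2,\nu_1).
$$
Then $|d|\le1$ and $J=|J|d$. The points of $\mathbb{Z}^2$ are called \textit{nodes}, and the triangle with vertices $z,z+e_1,z+e_2$ is called a \textit{junction}. It \textit{delivers} the amounts $-J_1-J_2$, $J_1$ and $J_2$ to these vertices, respectively. Since mixed differences of $x$ commute,
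\begin{equation}\label{cons}
J_1(y-e_1)+J_2(y-e_2)-J_1(y)-J_2(y)=0 .
\end{equation}
In words, the deliveries to a node from its three junctions sum to zero.

A junction is \textit{active} if $J\ne0$, in which case $|d|=1$. Its \textit{outputs} are the vertices with positive delivery, and its \textit{inputs} are those with negative delivery. Its \textit{throughput} $T$ is the sum of the positive deliveries. An active junction has a single input or a single output. Therefore it moves shares $\pi_1,\pi_2\ge0$ of $T$, with $\pi_1+\pi_2=1$, along two of its sides $w_1,w_2$, which are oriented out of the single input or into the single output. We have $J=T(\pi_1w_1+\pi_2w_2)$, and so
\begin{equation}\label{cevian}
\pi_1w_1+\pi_2w_2=\ell d,\qquad 1/\sqrt2\le\ell\le\sqrt2,\qquad |w_1-w_2|\le\sqrt2 .
\end{equation}
Indeed, $\ell=|J|/T$ is the length of a segment from a vertex to the opposite side.

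Each edge $yy'$ of the triangular lattice is a side of exactly one junction. Using the vector $d$ of that junction, define $\omega(y,y')=\ip{d}{y'-y}$. The circulation of $\omega$ around a junction is zero. Around the triangle $z+e_1$, $z+e_1+e_2$, $z+e_2$ it equals
\begin{equation}\label{curl}
d_2(z+e_1)-d_2(z)-d_1(z+e_2)+d_1(z)=r(P).
\end{equation}

\subsection{The sector of the edge}

At each vertex of a junction the two sides span an open sector. These three sectors and their negatives cover the plane, except for the lines spanned by $e_1$, $e_2$ and $e_1-e_2$. Since $\nu$ is oblique, $\tau$ is on none of these lines. After replacing $(x,g,\nu)$ by $(-x,-g,-\nu)$ if necessary, $\tau$ lies in the sector $S$ spanned by the sides $s_1,s_2$ at one of the vertices, which we call the \textit{apex}.

From now on we index junctions, and with them $J$, $d$ and $T$, by their apex. Junction $z$ then has vertices $z$, $z+s_1$ and $z+s_2$. We denote the angles there by $\Theta$, $\Theta_1$ and $\Theta_2$; they are $90^\circ,45^\circ,45^\circ$ in some order. If the junction is active and $d(z)\in\overline S$, then $z$ is its only input and we take $w_i=s_i$. Define
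$$
a_1(z)=\ip{d(z)-\hat s_2}{s_1},\qquad a_2(z)=\ip{d(z)-\hat s_1}{s_2},\qquad F=\min\{a_1^+,a_2^+\}.
$$
For a unit vector $d$, $a_i>0$ means that the angle between $d$ and $s_i$ is less than $\Theta$. Hence an active junction has $F(z)>0$ if and only if $d(z)\in S$. Applying \eqref{curl} to the parallelogram spanned by $s_1,s_2$ at $z$ gives
\begin{equation}\label{curl2}
a_1(z+s_2)\le a_1(z)+\ip{d(z+s_1)-d(z)}{s_2}+\epsilon ,
\end{equation}
and the same with the indices $1$ and $2$ exchanged.

\section{Monotonicity along the flow}\label{sec:mono}

The function $F$ measures how far inside $S$ the flow points. The next lemma says that, apart from one configuration, $F$ grows on average by at most $\epsilon$ per step. Thus flow which has left the sector cannot return to it quickly.

\begin{lemma}\label{lem:mono}
Let junction $z$ be active, and let $d=d(z)$.
\begin{itemize}
\item[(i)] If $d\in\overline S$, then $\pi_1F(z+s_1)+\pi_2F(z+s_2)\le F(z)+\epsilon$.
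\item[(ii)] If $d\notin\overline S$, then at least one of the following holds.
\begin{itemize}
\item[(a)] $F\le\epsilon$ at every output.
\item[(b)] The junction has a single input. It moves more than half of its throughput along a side $w$ with $\ip{d-\tau}{w}\ge\sqrt2$, to an output where $F=0$.
\end{itemize}
\end{itemize}
\end{lemma}
\begin{proof}
Since $|d(z+s_1)|\le1$, inequality \eqref{curl2} implies
\begin{equation}\label{crude}
a_1(z+s_2)\le a_1(z)+\ip{\hat s_2-d}{s_2}+\epsilon=\ip{\hat s_2-d}{s_2-s_1}+\epsilon .
\end{equation}

(i) Here $a_1(z)\ge0$. By \eqref{cevian}, every $d'$ with $|d'|\le1$ satisfies
$$
\pi_1\ip{d'-\hat s_2}{s_1}+\pi_2\big(a_1(z)+\ip{d'-d}{s_2}\big)=a_1(z)+\ell\ip{d'-d}{d}\le a_1(z).
$$
We take $d'=d(z+s_1)$ and use \eqref{curl2}, and then take $d'=\hat s_2$ and use \eqref{crude}. This gives
\begin{equation}\label{two}
\pi_1a_1(z+s_1)+\pi_2a_1(z+s_2)\le a_1(z)+\epsilon,\qquad \pi_2a_1(z+s_2)\le a_1(z)+\epsilon .
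\end{equation}
We claim that also
\begin{equation}\label{third}
\pi_1a_1(z+s_1)\le a_1(z).
\end{equation}
Let $\phi\in[0,\Theta]$ be the angle between $d$ and $s_1$. We have $a_1(z)=|s_1|(\cos\phi-\cos\Theta)$ and $a_1(z+s_1)\le|s_1|(1-\cos\Theta)$. So it suffices to show that $1-\cos\phi\le\pi_2(1-\cos\Theta)$, which is an equality for $\phi=0$ and $\phi=\Theta$. By the law of sines, $\pi_2$ is a constant multiple of $\sin\phi/\sin(\phi+\Theta_1)$. Hence $(1-\cos\phi)/\pi_2$ is a constant multiple of $\tan(\phi/2)\sin(\phi+\Theta_1)$. The logarithmic derivative of this function is $1/\sin\phi+\cot(\phi+\Theta_1)$, which is non-negative because $\phi+\Theta_1\le135^\circ$. This proves \eqref{third}.

Inequalities \eqref{two} and \eqref{third} together give
$$
\pi_1a_1^+(z+s_1)+\pi_2a_1^+(z+s_2)\le a_1^+(z)+\epsilon .
$$
The same holds for $a_2$, and (i) follows by taking the minimum.

(ii) We have $F(z)=0$, and at most one of $z+s_1$, $z+s_2$ is an output. If neither is, then (a) holds. By symmetry suppose that $z+s_2$ is an output. Then $z+s_1$ is an input, so $d$ lies in the cone spanned by $s_2$ and $-s_1$. The vector $s_2-s_1$ lies in this cone, at angle $\Theta_2$ from $s_2$ and at angle $\Theta_1$ from $-s_1$. If the angle between $d$ and $s_2-s_1$ is at most $\Theta_2$, then \eqref{crude} gives (a).

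Otherwise $\Theta_1=90^\circ$, $\Theta=\Theta_2=45^\circ$, and $d$ lies between the orthogonal unit vectors $s_2-s_1$ and $-s_1$, closer to $-s_1$. Then $z+s_1$ is the only input, and more than half of the throughput moves along $w=-s_1$ to $z$. Both $d$ and $-\tau$ are within $45^\circ$ of $w$, which gives (b).
\end{proof}

\section{Propagation of non-zero components}\label{sec:prop}

We begin with an informal description. An active junction whose direction is inside $S$ feeds both of its successors. If all directions were inside $S$, one active junction would therefore activate a whole cone. The difficulty is that the dual field is close to $\nu$ only on average, so a thin wall of other junctions might confine the flow.

We exclude this by means of a potential which is almost constant on a window, but increases at a definite rate along flow that points away from $\tau$. By Lemma \ref{lem:mono} such flow keeps pointing away for a long time. The two facts are compatible only if there is exponentially little of it.

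\subsection{An exponential estimate}

Define
$$
\eta=\tfrac12\min\{\ip{\tau-\hat s_2}{s_1},\ip{\tau-\hat s_1}{s_2}\}\in(0,1),\qquad \beta=\eta^2/80 .
$$
For an integer $R$, let $M$ be the largest throughput of a junction contained in $\mathcal Q=[-R,R]^2$.

\begin{lemma}\label{lem:agmon}
There are $\delta\in(0,1)$ and $R_0$, depending only on $\nu$, with the following property. Suppose that $R\ge R_0$, that $\epsilon R\le\delta$, and that the mean of $\ip{g}{\nu}$ over the square of $(2R+1)^2$ pixels centred at $P_0$ is at least $1-\delta$. Then every junction $z$ contained in $[-R/8,R/8]^2$ with $F(z)\le\eta/2$ satisfies
$$
T(z)\le Me^{-\beta R/4}.
$$
\end{lemma}
\begin{proof}
We take $\delta\le\beta$. For a node $y\in\mathcal Q$, let $\Psi(y)$ be the sum of $\omega$ along the path from $0$ to $y$ which runs first parallel to $e_1$ and then parallel to $e_2$. Put $\Phi(y)=\Psi(y)-\ip{\tau}{y}$. By \eqref{curl}, on every lattice edge in $\mathcal Q$,
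\begin{equation}\label{pot}
|\Phi(y')-\Phi(y)-\ip{d-\tau}{y'-y}|\le\epsilon R\le\delta ,
\end{equation}
where $d$ belongs to the junction of that edge. Since $|g-\nu|^4\le8(1-\ip{g}{\nu})$, the mean fourth power of the increments of $\Phi$ is at most $C\delta$. Morrey's inequality, applied to the bilinear interpolant of $\Phi$, gives $|\Phi|\le C\delta^{1/4}R$. We fix $\delta$ so small that
\begin{equation}\label{flat}
|\Phi|\le\beta R/32\quad\mbox{on }\mathcal Q .
\end{equation}

Define the weight
$$
\chi(y)=\exp\Big(\Phi(y)-\beta\|y\|_\infty-\frac{\beta R}{\eta}F(y)\Big).
$$
For a junction in $\mathcal Q$, let $O$ be the sum over its outputs of $\chi$ times the amount delivered. Let $I$ be the sum over its inputs of $\chi$ times the amount removed. We claim that
\begin{equation}\label{gain}
O\ge e^{\beta}I\qquad\mbox{whenever }F(z)\le\eta .
\end{equation}

We may assume that the junction is active. Put $h=d-\tau$. For one index $i$ we have $\ip{-h}{s_i}\ge\eta$, so $|h|^2\ge\eta^2/2$. Since $\ip{h}{d}=|h|^2/2$, \eqref{cevian} gives
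$$
\sum_i\pi_i\ip{h}{w_i}\ge\frac{|h|^2}{2\sqrt2}.
$$
By \eqref{pot}, the function $\Phi-\beta\|\cdot\|_\infty$ increases along $w_i$ by at least $\ip{h}{w_i}-2\beta$. Also $(\beta R/\eta)\epsilon\le\beta$. We now go through the cases of Lemma \ref{lem:mono}.

In case (i), and in case (ii)(a) with a single input, the mean increase of $F$ is at most $\epsilon$. Jensen's inequality gives
$$
O/I\ge\exp\big(|h|^2/(2\sqrt2)-3\beta\big).
$$

In case (ii)(a) with a single output we use Hoeffding's lemma, which states that $\EE e^{-Z}\le\exp(-\EE Z+\lambda^2/8)$ if $Z$ takes values in an interval of length $\lambda$. By \eqref{cevian} we may take $\lambda=\sqrt2|h|$, and we obtain
$$
I/O\le e^{3\beta}\sum_i\pi_ie^{-\ip{h}{w_i}}\le\exp\Big(3\beta-\frac{|h|^2}{2\sqrt2}+\frac{|h|^2}{4}\Big).
$$

In case (ii)(b) we keep only the larger share, which gives $O/I\ge\frac12e^{\sqrt2-3\beta}\ge e^{0.7-3\beta}$.

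Since $|h|\le2$, in every case $O/I\ge\exp(|h|^2/10-3\beta)\ge e^\beta$. This proves \eqref{gain}.

Next we sum $O-I$ over the $4R^2$ junctions in $\mathcal Q$. By \eqref{cons}, only the $8R$ boundary nodes contribute. By \eqref{flat}, the sum is therefore at most $24RMe^{-31\beta R/32}$. An active junction with $F(z)>\eta$ has $z$ as its only input, so that $O-I\ge-Me^{-31\beta R/32}$. All other terms are non-negative by \eqref{gain}. Hence every junction with $F(z)\le\eta$ satisfies
\begin{equation}\label{upper}
(1-e^{-\beta})\,O\le O-I\le28R^2Me^{-31\beta R/32}.
\end{equation}

Finally, let $z$ be an active junction as in the statement. At those of its vertices where $F\le\eta/2$ we have $\chi\ge e^{-21\beta R/32}$. In case (i), $O\ge I=T(z)\chi(z)$. In case (ii), at least half of the throughput goes to outputs with $F\le\epsilon\le\eta/2$. In both cases $O\ge\frac12T(z)e^{-21\beta R/32}$. Combining this with \eqref{upper} gives
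$$
T(z)\le\frac{56R^2}{1-e^{-\beta}}\,Me^{-5\beta R/16},
$$
which is at most $Me^{-\beta R/4}$ for large $R$.
\end{proof}

\begin{lemma}\label{lem:cone}
There is $\kappa>0$, depending only on $\nu$, such that the following holds under the assumptions of Lemma \ref{lem:agmon}, with $R_0$ enlarged if necessary. Let $|z|\le\kappa R$ and $T(z)\ge Me^{-\kappa R}>0$. Then every junction
$$
y=z+is_1+js_2,\qquad i,j\ge0,\quad i+j\le2\kappa R,
$$
is active, has $d(y)\in S$, and has shares $\pi_1,\pi_2\ge\eta/8$.
\end{lemma}
\begin{proof}
Choose $\kappa\le1/50$ with $\kappa(1+2\log(16/\eta))<\beta/4$. For large $R$ the junctions $y$ and their neighbours lie in $[-R/8,R/8]^2$. Call a junction in this square \textit{large} if $T>Me^{-\beta R/4}$. By Lemma \ref{lem:agmon} a large junction has $F>\eta/2$. So its direction is in $S$ and its apex is its only input. Moreover,
$$
\eta/2<a_1\le\sqrt2\,|d-\hat s_2|\le2\sqrt2\,|\ell d-s_2|/|s_2|\le4\pi_1 ,
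$$
and likewise $\pi_2\ge\eta/8$.

It remains to show, by induction on $i+j$, that $T(y)\ge(\eta/16)^{i+j}T(z)$. By the choice of $\kappa$, this bound makes $y$ large. Suppose it holds for $y$, and $i+j+1\le2\kappa R$. Junction $y$ delivers at least $\eta T(y)/8$ to node $y+s_1$. By \eqref{cons}, one of the other two junctions at this node removes at least $\eta T(y)/16$ from it. That junction is large, so the node is its apex. Hence $T(y+s_1)\ge\eta T(y)/16$. The same argument applies to $y+s_2$.
\end{proof}

\subsection{Components above a threshold}

Where all directions lie in $S$, the flow is carried by a random walk. We estimate how far it spreads by pushing the walk sideways. Let $e=s_1-s_2$. A \textit{layer} is a set of nodes of the form $y+\mathbb{Z}e$, so that a step $s_1$ or $s_2$ leads from one layer to the next.

\begin{lemma}\label{lem:count}
For every $\pi_*>0$ there are $\gamma_0,L_0,N_0>0$ with the following property. Let $N\ge N_0$ be an integer and $\epsilon\le1/N$. Suppose that all junctions with $|z|\le5N$ are active, with $d\in S$ and $\pi_1,\pi_2\ge\pi_*$. Let $T_0>0$ be the total throughput of the junctions with $|z|\le N$ in some layer. If $\theta>0$ and $L:=\log(T_0/(N\theta))\ge L_0$, then
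$$
\#\{z:\ |z|\le5N,\ T(z)>\theta\}\ge\gamma_0\min\{N^2,N^{4/3}L^{2/3}\}.
$$
\end{lemma}
\begin{proof}
Constants depend only on $\pi_*$, and we take $L_0\ge1$. Let $X_0$ have law $T/T_0$ on the given part of the layer. For $0\le t<N$, let $X_{t+1}=X_t+s_i$ with probability $\pi_i(X_t)$. All nodes used below have modulus at most $4N$. There \eqref{cons} reads $T(y)=\sum_i\pi_i(y-s_i)T(y-s_i)$, so $\PP(X_t=y)\le T(y)/T_0$ by induction. Let $\mathcal L=\{y:T(y)\le\theta\}$. Since $X_t$ takes at most $4N$ values,
\begin{equation}\label{rare}
\PP(X_t\in\mathcal L)\le4e^{-L}.
\end{equation}

First we show that the shares vary slowly across the walk. For $0\le j\le N$, let $G_j(y)$ be the sum of $\omega$ along the segment from $y$ to $y+je$, so that $|G_j|\le\sqrt2j$. By \eqref{curl},
$$
G_j(y+s_i)-G_j(y)\le\ip{d(y+je)-d(y)}{s_i}+j\epsilon .
$$
By \eqref{cevian}, the average of the right hand side with weights $\pi_i(y)$ equals $-\frac\ell2|d(y+je)-d(y)|^2+j\epsilon$. We put $y=X_t$, take expectations and sum over $t$. Since $\pi_1$ is a Lipschitz function of the unit vector $d\in\overline S$, we obtain
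\begin{equation}\label{slow}
\sum_{t<N}\EE\,|\pi_1(X_t+je)-\pi_1(X_t)|^2\le Cj .
\end{equation}

Next we construct the pushed walk. For a small constant $\gamma_1$ put
$$
w=\lfloor\gamma_1\min\{N,N^{1/3}L^{2/3}\}\rfloor,\qquad v=\sqrt{w/N},\qquad H=\lceil16w/v\rceil .
$$
If $\gamma_1$ is small and $N_0$ is large, then $w\ge1$, $v\le\pi_*/2$ and $H\le N/2$. Whenever the walk takes the step $s_2$, mark this step with probability $v/\pi_2(X_t)$. Given the past, each step is then marked with probability $v$.

Let $\xi_0$ be uniform on $\{0,\dots,w-1\}$ and independent of the walk and the marks. Let $\xi_t$ be $\xi_0$ plus the number of marks before time $t$, reduced modulo $w$. Then $\xi_t$ is also uniform and independent of the walk and the marks. Put $Y_t=X_t+\xi_te$, so that
\begin{equation}\label{spread}
\PP(Y_t=y)\le1/w\quad\mbox{for all }y .
\end{equation}
Call $t$ a \textit{reset} if step $t-1$ is marked and $\xi_t=0$. At a reset $Y_t=X_t$, and
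\begin{equation}\label{reset}
\PP(t\mbox{ is a reset},\,X_t=y)=\frac vw\,\PP(X_{t-1}=y-s_2)\le\frac{v}{w\pi_*}\,\PP(X_t=y).
\end{equation}

Let $i_t=2$ if step $t$ is an unmarked step $s_2$, and $i_t=1$ otherwise. Unless $t+1$ is a reset, $Y_{t+1}=Y_t+s_{i_t}$. Given the past, including $\xi_0$, the index $i_t$ has probabilities $\pi_1'=\pi_1(X_t)+v$ and $\pi_2'=\pi_2(X_t)-v$. Put
$$
\lambda_t=\log\big(\pi'_{i_t}/\pi_{i_t}(Y_t)\big),\qquad \Delta_t=|\pi_1'-\pi_1(Y_t)| .
$$
All these probabilities are at least $\pi_*/2$. Hence the conditional mean of $\lambda_t$, which is a relative entropy, lies in $[0,C\Delta_t^2]$, and so does its conditional second moment. By \eqref{slow} and the independence of $\xi_t$ and $X_t$,
$$
\sum_{t<N}\EE\Delta_t^2\le2Nv^2+Cw\le Cw .
$$
Consequently, at least $N/4$ of the times $t\in[H,N]$ satisfy
$$
D_t:=\sum_{t-H\le j<t}\EE\Delta_j^2\le CHw/N\le C\gamma_1^{3/2}L .
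$$

Fix such a time $t$, and let $\lambda^*=\max_{t-H<s\le t}\sum_{s\le j<t}\lambda_j$. Doob's inequality gives $\EE\lambda^*\le C(D_t+\sqrt{D_t})$. Hence $\PP(\lambda^*>L/2)\le1/10$ if $\gamma_1$ is small. The $H$ steps before time $t$ contain on average at least $16w$ marks. By Chebyshev's inequality they contain at least $w$ marks with probability at least $9/10$, and then there is a reset in $(t-H,t]$.

Multiplication by $e^{-\lambda_j}$ changes the conditional probabilities of $i_j$ into $\pi_i(Y_j)$, which are the transition probabilities of the original walk. Therefore, for $t-H<s\le t$,
\begin{align*}
&\PP\big(s\mbox{ is the last reset up to time }t,\ \lambda^*\le L/2,\ Y_t\in\mathcal L\big)\\
&\qquad\le e^{L/2}\sum_y\PP(s\mbox{ is a reset},\,X_s=y)\,\PP(X_t\in\mathcal L\mid X_s=y)\le\frac{4v}{w\pi_*}e^{-L/2},
\end{align*}
where we used \eqref{rare} and \eqref{reset}. The sum over $s$ is at most $Ce^{-L/2}$, which is less than $1/10$ if $L_0$ is large. Thus $\PP(Y_t\notin\mathcal L)\ge7/10$. By \eqref{spread}, the layer of $Y_t$ contains at least $w/2$ junctions with $T>\theta$. Different times give different layers, so there are at least $Nw/8$ such junctions in total.
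\end{proof}

\section{Sparsity of the reconstruction}\label{sec:main}

The following theorem is local, in the sense that each array $x_k$ may be a whole image or a block of a larger one.

\begin{theorem}\label{thm:main}
Let $x_k$ be arrays of $p_k\times p_k$ pixels, with $p_k\to\infty$ and $x_k\to u$ in $L^1(\Omega)$. Suppose that $x_k$ has a dual field $g_k$ which satisfies \eqref{cond}, with $p=p_k$ and $\Lambda$ fixed, at the interior pixels of the array. Let $\zeta$ be an oblique edge point of $u$. Then there is $\gamma>0$ such that the following hold for all large $k$.
\begin{itemize}
\item[(i)] Both components of $\nabla x_k$ are non-zero, and have constant signs, on all pixels in the disc of radius $\gamma$ around $\zeta$.
\item[(ii)] With $p=p_k$,
\begin{equation}\label{main}
q_\theta(x_k)\ge\gamma\min\Big\{p^2,\ p^{4/3}\log^{2/3}\frac1{p\theta}\Big\}\qquad\mbox{for all }0<\theta\le\gamma/p .
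\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
The conclusion becomes weaker as $\gamma$ decreases. So it suffices to show that every subsequence has a further subsequence on which it holds with some $\gamma$. We may thus assume that $g_k$ converges weakly-$*$ in $L^\infty$ to a field $g$. Let $\nu$ be the normal at $\zeta$, and let $\delta$ and $\kappa$ be given by Lemmas \ref{lem:agmon} and \ref{lem:cone}. Since $\tau\in S$, we can fix $\kappa'\in(0,\kappa/4)$ such that $S$ contains the disc of radius $2\kappa'$ around $\kappa\tau/2$.

Choose $\varrho>0$ so small that the following hold.
\begin{itemize}
\item[-] The square $\zeta+[-\varrho,\varrho]^2$ lies in $\Omega$, and $\Lambda\varrho\le\delta$.
\item[-] The mean of $\ip{g}{\nu}$ over this square exceeds $1-\delta$. This is possible by Lemma \ref{lem:lebesgue}.
\item[-] The function $u$ is not constant on the disc of radius $\kappa'\varrho/2$ around $\zeta+\kappa\varrho\tau/2$. This is possible because $\zeta$ is an edge point and $\tau$ is orthogonal to $\nu$.
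\end{itemize}
Let $P_0$ be a pixel containing $\zeta$, and put $R=\lfloor\varrho p\rfloor$ and $\epsilon=\Lambda/p$. The assumptions of Lemma \ref{lem:agmon} hold for large $k$.

(i) If $u$ is not constant on a disc, then by lower semicontinuity of the variation the sum of $|\nabla x_k|$ over that disc is at least $p/C$ for large $k$. Recall that nodes are given by $z=P_0-P$. We conclude that some junction $z$ with $|z+\kappa R\tau/2|\le\kappa'R$ has $T(z)\ge1/(Cp)$. On the other hand $M\le Cp^2$, since $x_k$ is bounded in $L^1(\Omega)$. Thus $T(z)\ge Me^{-\kappa R}$ for large $k$.

Let $y$ be any node with $|y|\le\kappa'R$. Then $y-z\in S$ and $|y-z|\le\kappa R$. Since $s_1,s_2$ form a basis of $\mathbb{Z}^2$, we can write $y-z=is_1+js_2$ with integers $i,j\ge0$ and $i+j\le\sqrt2\kappa R$. By Lemma \ref{lem:cone}, junction $y$ is active, with $d\in S$ and shares at least $\eta/8$. The sector $S$ is contained in an open quadrant, which proves (i).

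(ii) Let $N=\lfloor\kappa'R/5\rfloor$, so that $\epsilon\le1/N$. Since $u$ is not constant on any disc around $\zeta$, the junctions with $|z|\le N$ have total throughput at least $p/C$. They lie in $\mathcal O(p)$ layers, so one layer has $T_0\ge1/C$. We apply Lemma \ref{lem:count} with $\pi_*=\eta/8$ and threshold $\sqrt2\theta$. If $\gamma$ is small and $\theta\le\gamma/p$, then
$$
L\ge\log\frac1{p\theta}-C\ge\frac12\log\frac1{p\theta}\ge L_0 .
$$
Since $|J|\ge T/\sqrt2$, inequality \eqref{main} follows.
\end{proof}

\subsection{Sharpness}

Obliqueness cannot be dropped. The indicators of $\{i>i_0\}$, $\{j>j_0\}$ and $\{i+j>i_0\}$ have constant dual fields, so $r=0$ at interior pixels, and yet $q_0=\mathcal O(p)$. The exponents in \eqref{main} cannot be improved either.

\begin{proposition}\label{prop:sharp}
There are arrays which satisfy the assumptions of Theorem \ref{thm:main} and have $q_\theta\le C\min\{p^2,p^{4/3}\log^{2/3}(1/(p\theta))\}$ for all $0<\theta\le p^{-2}$.
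\end{proposition}
\begin{proof}
Let $\phi(s)=(1+p^{-2/3}s^2)^{3/4}$. Put $x(i,j)=U(i-j)$, where $U(0)=0$ and
$$
U(s+1)-U(s)=p^{-1/3}e^{-\phi(s)} .
$$
As $p\to\infty$, these arrays converge to a step of positive height with the oblique normal $(1,-1)/\sqrt2$. A pixel with $|\nabla x|>\theta$ has $|i-j|\le Cp^{1/3}\log^{2/3}(1/\theta)$, which gives the stated bound.

It remains to check \eqref{cond}. For $g=\nabla x/|\nabla x|$ and $s=i-j$ we have $r=V(s-1)-V(s)$, where
$$
V(s)=G\big(\phi(s+1)-\phi(s)\big)+G\big(\phi(s-1)-\phi(s)\big),\qquad G(y)=(1+e^{-2y})^{-1/2}.
$$
Since $G'$ and $G''$ are bounded,
$$
|V'(s)|\le C\big(\sup|\phi'''|+\sup|\phi'|\,\sup|\phi''|\big),
$$
with the suprema taken over $[s-1,s+1]$. With $\sigma=1+p^{-1/3}|s|$, the first three derivatives of $\phi$ are bounded there by $Cp^{-1/3}\sigma^{1/2}$, $Cp^{-2/3}\sigma^{-1/2}$ and $C/p$. Hence $|r|\le C/p$.
\end{proof}

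\subsection{Consequences for CS problems}

We now remove all reference to a limit. Let $\bar x$ be the constant image with the same mean as $x$.

\begin{theorem}\label{thm:bar}
For all $\Lambda,\alpha>0$ there is $\gamma>0$ with the following property. Let $p\ge1/\gamma$, and let $x$ be a non-constant image with a dual field which satisfies \eqref{cond} at all pixels. Suppose that
$$
\|x-y\|_1\ge\alpha\|x-\bar x\|_1\quad\mbox{for every bar code }y .
$$
Then $q_0(x)\ge\gamma n$, and $x$ has at least $\gamma p$ distinct grey levels. If $x$ is scaled so that $\|x-\bar x\|_1=n$, then it also satisfies \eqref{main}.
\end{theorem}
\begin{proof}
Suppose that $x_k$ is a counterexample for $\gamma=1/k$, so that $p_k\to\infty$. We may assume that $\bar x_k=0$ and $\|x_k\|_1=p_k^2$. Then $\TV(x_k)=\ip{r_k}{x_k}\le\Lambda p_k$, so the step functions $x_k$ are bounded in $BV(\Omega)$. A subsequence converges in $L^1$ to a function $u$, whose distance from every function of one coordinate is at least $\alpha$. By Lemma \ref{lem:bar}, $u$ has an oblique edge point. Theorem \ref{thm:main} gives a contradiction, since by (i) the image is strictly monotone along the rows of a fixed disc.
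\end{proof}

By Lemma \ref{lem:cond}, Theorem \ref{thm:bar} applies to every solution of \eqref{prob} for a matrix of bandwidth $K$, whatever $b$ and $c$ are. The smallest example is the following.

\begin{corollary}\label{cor:two}
Let $m=2$, and let the rows of $A$ be the DCT modes $(0,0)$ and $(1,1)$. There is an absolute constant $\gamma>0$ such that, for $p\ge1/\gamma$, every non-constant solution of \eqref{prob} has at least $\gamma n$ non-zero gradient components and at least $\gamma p$ grey levels.
\end{corollary}
\begin{proof}
Let $\varphi$ be the mode $(1,1)$ with unit Euclidean norm, so that $|\varphi|\le2/p$ and $\TV(\varphi)\le C$. Let $x$ be a solution and $a=\ip{x}{\varphi}$. The image $\bar x+a\varphi$ has the same measurements as $x$, so $\TV(x)\le C|a|$. The Poincar\'e inequality then gives $\|x-\bar x\|_1\le Cp|a|$. Every bar code $y$ is orthogonal to $\varphi$, so $\|x-y\|_1\ge p|a|/2$. Hence Theorem \ref{thm:bar} applies with absolute constants $\Lambda$ and $\alpha$.
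\end{proof}

For comparison, anisotropic TV always admits a solution with at most $m+1$ grey levels. To see this, write a solution as a constant plus a non-negative combination of the indicators of its level sets. The penalty is linear in the coefficients, and a basic optimal solution with the same measurements uses at most $m$ of the indicators.

Theorem \ref{thm:main} also gives information when the bandwidth grows with $p$.

\begin{corollary}\label{cor:width}
For every oblique $\nu$ there is $C_\nu$ with the following property. Let $w\ge1$, and consider a block of side $\lceil C_\nu w\rceil$ on which $0\le x\le1$. Suppose that within the block $x$ equals $0$ on one side, and $1$ on the other side, of the central strip with normal $\nu$ and width $w$. Then every dual field for $x$ has $\|r\|_\infty\ge1/(C_\nu w)$. In particular, $x$ can solve \eqref{prob} for a matrix of bandwidth $K$ only if $K\ge p/(64\pi C_\nu w)$.
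\end{corollary}
\begin{proof}
Otherwise take a counterexample for each $C_\nu=k$. The blocks converge to a step with normal $\nu$ and satisfy the assumptions of Theorem \ref{thm:main} with $\Lambda=2$. They are flat outside a strip whose relative width tends to zero, which contradicts (i). The last claim follows from Lemma \ref{lem:cond}.
\end{proof}

Thus the gradient support of an oblique edge is never much thinner than the shortest wavelength which is measured.

\begin{remark}
Some restriction on the measurements is necessary. Suitable random measurements recover gradient sparse images exactly \cite{needell}, and Corollary \ref{cor:width} shows that $r$ then has entries of order one near any sharp oblique edge. In particular, Theorem \ref{thm:bar} does not cover the experiments with $m\approx n/4$ in \cite{dfg}, and it makes no claim about the practical performance of that preconditioner.
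\end{remark}

\section{Conclusions}\label{sec:concl}

Gradient sparsity is the usual reason for choosing iTV, and solvers are designed around it. We have shown that for forward differences and measurements of fixed bandwidth it fails as far as it can: unless the reconstruction is nearly a bar code, a fixed fraction of its gradient components is non-zero. Discarding the components below a small multiple of $1/p$ still leaves at least order $n^{2/3}$ of them, compared with the order $n^{1/2}$ suggested by the continuum model.

The constants in Section \ref{sec:main} come from compactness and are not explicit. The bound \eqref{main} is sharp under the local condition \eqref{cond}, but we do not know whether it is sharp within the smaller class of band-limited problems.

\appendix

\section{Continuum limit}

Let $x_k$, $g_k$ and $u$ be as in Theorem \ref{thm:main}, and let $r_k=\nabla^\intercal g_k$. The first lemma is essentially the Lebesgue point property of calibrations in \cite{cgn}. We include a proof for limits of discrete dual fields.

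\begin{lemma}\label{lem:lebesgue}
Suppose that $g_k\to g$ weakly-$*$, and let $\zeta$ be an edge point of $u$ with normal $\nu$. Then the mean of $g$ over $\zeta+[-\varrho,\varrho]^2$ tends to $\nu$ as $\varrho\to0$.
\end{lemma}
\begin{proof}
We have $|g|\le1$ and $|\dv g|\le\Lambda$. Let $0\le\phi\in C_c^\infty(\Omega)$. The functions $p_k\nabla^\intercal(\phi g_k)$ are uniformly bounded and converge weakly-$*$ to $-\dv(\phi g)$. By lower semicontinuity and summation by parts,
$$
\int\phi\,|Du|\le\liminf_k\frac1{p_k}\sum_P\phi\,\ip{g_k}{\nabla x_k}=-\int u\dv(\phi g).
$$
Since $|g|\le1$, the opposite inequality holds with any function of locally bounded variation in place of $u$. The coarea formula therefore gives
\begin{equation}\label{calib}
\int\phi\,|D1_E|\le-\int_E\dv(\phi g)
\end{equation}
for $E=\{u>s\}$ and almost every $s$. Approximating $s$ from above and using lower semicontinuity, we obtain \eqref{calib} for every $s$.

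Let $g^0$ be a weak-$*$ limit of $g(\zeta+\varrho\,\cdot)$ along a sequence $\varrho\to0$. It is divergence free, so $(-g^0_2,g^0_1)$ is the gradient of a $1$-Lipschitz function $\Psi$ on $\mathbb{R}^2$ with $\Psi(0)=0$. Let $\tau=(-\nu_2,\nu_1)$ and $\mathcal H=\{y:\ip{y}{\nu}>0\}$. Rescaling \eqref{calib} and passing to the limit gives, for all $0\le\phi\in C_c^\infty(\mathbb{R}^2)$,
$$
\int_{\partial\mathcal H}\phi\le-\int_{\mathcal H}\ip{g^0}{\nabla\phi}=\int_{\partial\mathcal H}\phi\,\partial_\tau\Psi .
$$
Hence $\Psi(s\tau)=s$ for all real $s$. It follows that $s-|y-s\tau|\le\Psi(y)\le|y+s\tau|-s$. Letting $s\to\infty$ we get $\Psi(y)=\ip{y}{\tau}$, that is, $g^0\equiv\nu$.
\end{proof}

For the second lemma we use the regularity theorem for almost minimal boundaries in the plane \cite[Part III]{maggi}. Let $E\subset\mathbb{R}^2$ have locally finite perimeter, and suppose that
\begin{equation}\label{almost}
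\mathrm{Per}(E;B)\le\mathrm{Per}(G;B)+\Lambda|E\triangle G|
\end{equation}
whenever $E\triangle G$ is compactly contained in a disc $B$. The theorem states that the support of $|D1_E|$ coincides with the reduced boundary of $E$ and is a one-dimensional $C^1$ submanifold without boundary.

\begin{lemma}\label{lem:bar}
Suppose that the $x_k$ are whole images and that \eqref{cond} holds at all pixels. If $u$ has no oblique edge point, then $u$ depends on one coordinate only.
\end{lemma}
\begin{proof}
Let $f$ be a weak-$*$ limit point of $p_kr_k$, so that $|f|\le\Lambda$ and $\int_\Omega f=0$. We have $\ip{r_k}{x_k}=\TV(x_k)$, and $\ip{r_k}{y}\le\TV(y)$ for every image $y$. In the limit,
$$
\int_\Omega|Du|\le\int_\Omega fu\qquad\mbox{and}\qquad\int_\Omega fv\le\int_\Omega|Dv| .
$$
The second inequality holds first for smooth $v$, and then by approximation for all $v\in BV(\Omega)$. By the coarea formula, almost every level set $E$ of $u$ minimizes $\mathrm{Per}(E;\Omega)-\int_Ef$.

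Extend such a set to the plane by repeated reflection in the sides of $\Omega$. Its perimeter measure gives no mass to the mirror lines. Applying minimality in each reflected copy of $\Omega$ therefore gives \eqref{almost}. So the boundary of $E$ is a $C^1$ curve, closed as a subset of the plane, and each of its points in $\Omega$ is an edge point of $u$.

None of these points is oblique. Hence, off the mirror lines, the normal takes values in a set of eight vectors. The same is true on the mirror lines, either by continuity or because the curve locally runs along them. A continuous normal with finitely many values is locally constant, so the boundary is a union of disjoint, and hence parallel, straight lines. This union is invariant under reflection in the coordinate axes, so the lines are all horizontal or all vertical.

Finally, level sets are nested, whereas a non-trivial union of horizontal strips and a non-trivial union of vertical strips are never nested. Thus almost all level sets depend on the same coordinate, and so does $u$.
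\end{proof}

\end{document}
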